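# THRESHOLDED RELU UNITS GO DORMANT AT EVERY LEARNING RATE UNDER TARGET DRIFT: FIRING EXPONENT AND TIME AWAKE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the large-dimension limit, a ReLU unit tracking a drifting teacher never goes dormant if its learning rate is small. At finite dimension, noise can carry it across the dormancy cutoff, but Gaussian inputs can always bring it back. We ask how much of a long run it spends awake. For exact online stochastic gradient descent with output weights fixed at one, we prove that the tracking phase is only temporary. In every dimension $d\ge3$ and at every learning rate, a layer of any width almost surely fires only polylogarithmically many times in $t$ steps, however slow the drift. For one unit with raw step at most one, we find the exact rates. It fires $(\log t)^{\kappa/6+o(1)}$ times, where $\kappa\in(0,1)$ solves an explicit equation and is exponentially close to one at small steps. Its threshold grows as $(\log t)^{1+o(1)}$. It also wakes infinitely often, and its total time awake is of order $\log\log t$.

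## 1 INTRODUCTION

A ReLU unit is dormant when it responds to almost none of its inputs. Anonymous (2027) studies how a moving target produces this state in a unit with a learned threshold and a fixed output weight. As the input dimension tends to infinity, that unit obeys three differential equations. The equations have a tracking phase, and they provably never reach dormancy when the learning rate is small enough. At finite dimension, the same work observes rare escapes from the tracking phase, and also recrossings of the cutoff after entry.

These observations leave the long run undetermined. With Gaussian inputs, a unit with a nonzero weight vector always has some chance of receiving a gradient. One might therefore expect an equilibrium in which a slowly trained unit mostly tracks and occasionally goes dormant. We show that no equilibrium exists, and we identify what replaces it.

Question 1: at fixed dimension, what fraction of an infinite run does a unit, or a whole layer, spend awake? Question 2: how many updates does a unit receive in $t$ steps, and what happens to its parameters? Question 3: does it ever wake for the last time?

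We make three contributions. (1) The fraction is zero, at every learning rate and every width (Theorem 2). Thus the limits of large dimension and long time do not commute. (2) For one unit we determine the almost sure growth exponents of the number of updates, the threshold, the margin and the weight length (Theorem 4). At small steps the number of updates is roughly the sixth root of $\log t$. (3) There is no last waking: the number of steps spent awake lies between two constant multiples of $\log\log t$ (Theorem 5). Section 4 states the results and Appendix A proves them, for the discrete algorithm itself.

## 2 RELATED WORK

**Dormancy under drift.** The model, the margin and the dormancy cutoff are those of Anonymous (2027), which builds on online learning of drifting rules (Biehl & Schwarze, 1993). That paper is the closest to ours. It computes a phase boundary and first-entry times, and identifies the inflation of the weight vector by squared updates. For two units sharing an error, it finds numerically that one survives at small rates. It leaves the analysis of a layer open. Our results concern all later times, and show that at finite dimension the survivor is lost too.

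**Noise and dying units.** The idea that gradient noise accumulates units where they receive no gradient is not ours. Dufort-Labbé et al. (2025) develop it through simplified stochastic models, and Chen et al. (2023) give conditions for attraction to invariant sets. Cornacchia et al. (2021) observe ReLU death with biases and Gaussian inputs under random labels, and prove it for basis-vector inputs at large steps. Hofmann (2026) finds a step-size threshold for absorption in a scalar ReLU model. Zhao et al. (2026) prove that rare gate disagreements can trap two units for exponentially long times. In our setting no absorbing state is ever reached, and no lower bound on the step is needed. We know of no earlier almost sure law for the firing count or the time awake.

**Long-run behaviour of constant-step descent.** Under convexity or recurrence assumptions, constant-step stochastic gradient descent has a stationary law (Dieuleveut et al., 2020; Bianchi et al., 2020). Multiplicative noise can give that law power tails (Kesten, 1973; Gürbüzbalaban et al., 2021), and Gess & Heydecker (2026) analyze large spikes through large deviations. Our exponent $\kappa$ is of this Cramér–Kesten type, but it governs collapses of the weight length. The domination of elapsed time by the longest wait is familiar from Darling (1952) and from trap models (Bouchaud, 1992). Here training creates the traps and progressively deepens them.

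## 3 PRELIMINARIES

We write $x^\pm=\max(\pm x,0)$, $\bar\Phi$ for the standard Gaussian upper tail, and $\mathcal E$ for an exponential variable of mean one. Positive constants $c,C$ may change between lines. They depend on the model parameters and on exponents fixed in the argument, but never on the state.

We use the martingale strong law in the following form (Williams, 1991, §§12.13–12.15). Let $X_n\ge0$ be $\mathcal F_{n+1}$-measurable, and suppose its first two moments given $\mathcal F_n$ are at most $Ch_n$, with $h_n$ being $\mathcal F_n$-measurable. Then almost surely
$$\sum_{i<n}\big(X_i-\mathbb E[X_i\mid\mathcal F_i]\big)=o\Big(\sum_{i<n}h_i\Big)+O(1).\tag{1}$$
For uniformly bounded $X_n$ one may take $h_n=\mathbb E[X_n\mid\mathcal F_n]$.

## 4 METHODOLOGY

### 4.1 A layer tracking drifting teachers

Fix $d\ge3$, a learning rate $\eta>0$, and a drift speed $0<\delta<2d$. The raw step is $\gamma=\eta/d$, and $\omega\in(0,\pi)$ is defined by $\cos\omega=1-\delta/d$. There are $L\ge1$ teacher vectors $B_i$ on the unit sphere and $K\ge1$ student units $(w_k,\theta_k)$.

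At each step, every teacher independently rotates by the angle $\omega$ in a uniformly random tangent direction. A fresh input $\xi\sim\mathcal N(0,I_d)$ then gives the outputs
$$\tau=\sum_i(B_i\cdot\xi)^+,\qquad \sigma=\sum_k(w_k\cdot\xi-\theta_k)^+ .$$
Each unit with $w_k\cdot\xi>\theta_k$ is updated by
$$w_k\leftarrow w_k+\gamma(\tau-\sigma)\xi,\qquad\theta_k\leftarrow\theta_k-\gamma(\tau-\sigma).\tag{2}$$
The initial state is arbitrary with all $w_k\ne0$, a property that persists almost surely. The cases $K=L=1$ and $K=L=2$ are the unit and the pair of Anonymous (2027), observed just after each update.

### 4.2 Problem formulation

**Definition 1 (firing, awake).** Unit $k$ has length $r_k=|w_k|$, direction $\hat w_k=w_k/r_k$ and margin $m_k=\theta_k/r_k$. A step is a *firing* if $w_k\cdot\xi>\theta_k$ for some $k$. Given any cutoff $m_\star>0$, a step is *awake* if it begins with $m_k<m_\star$ for some $k$. Let $N(t)$ and $A(t)$ count the firings and the awake steps among the first $t$ steps.

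Question 1 asks for the limit of $A(t)/t$, Question 2 for the growth of $N(t)$ and of the parameters, and Question 3 for the growth of $A(t)$.

### 4.3 Every layer goes dormant

**Theorem 2 (dormancy at every rate).** *For all $K,L,d,\delta,\eta$ as above there is $C$ such that, almost surely,*
$$N(t)+A(t)\le(\log t)^C\quad\text{for all large }t.$$
*In particular, the process has no stationary distribution on states with all $w_k\neq0$.*

The proof compares two costs. A suitable input nearly cancels a weight vector without lowering its threshold. From any state, a bounded number of firings can raise all margins to $x$, with probability polynomially small in $x$. Leaving the resulting state takes at least about $e^{x^2/2}$ steps.

Drift is essential. With $K=L=1$ and $\delta=0$, the trained unit $(w,\theta)=(B_1,0)$ never moves and fires on half of its inputs.

### 4.4 How often a unit fires

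**Lemma 3 (the exponent).** *There is a unique $\kappa\in(0,1)$ with*
$$\int_0^\infty|1-\gamma y|^{-\kappa}e^{-y}\,dy=2^L.\tag{3}$$
*As $\gamma\to0$, it satisfies $1-\kappa\sim 2e^{-1/\gamma}/\big((2^L-1)\gamma\big)$.*

**Theorem 4 (firing law).** *Let $K=1$ and $0<\eta\le d$. Almost surely,*
$$N(t)=(\log t)^{\kappa/6+o(1)},\qquad\theta(t)=(\log t)^{1+o(1)}.$$
*On all but at most $t^{1/2+o(1)}$ of the first $t$ steps, the margin and the weight length are both $(\log t)^{1/2+o(1)}$.*

The exponents do not depend on the drift speed, and the dimension enters them only through $\gamma$.

Informally, the factor $1/6$ arises as follows. At large margin, a firing input has component about $m+\mathcal E/m$ along $\hat w$. The teachers have mixed during the wait, and one firing gives
$$r'\approx\Big|\,r(1-\gamma\mathcal E)+\gamma m^2\sum_i(B_i\cdot\hat w)^+\Big|,\qquad\theta'\approx\theta .$$
The two terms balance at $r\asymp m^2$, so most firings occur at $m\asymp\theta^{1/3}$.

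With probability about $2^{-L}$ the teachers are silent and only the multiplication remains. A run of such firings raises the margin by a factor $y$ with probability about $y^{-\kappa}$. If the margin reaches $\theta^{1/2}$, the next nonzero target inflates $r$ to the size of $\theta$. The unit wakes, overshoots the teacher, and multiplies its threshold.

The factor needed is $y=\theta^{1/2-1/3}$, so this happens once in about $\theta^{\kappa/6}$ firings. The wait at margin $\theta^{1/2}$ dominates the elapsed time, so $\log t$ is roughly $\theta$.

### 4.5 How long a unit is awake

**Theorem 5 (time awake).** *Let $K=1$ and $0<\eta\le d$. For every $m_\star>0$ there are deterministic $c,C>0$ such that, almost surely,*
$$c\log\log t\le A(t)\le C\log\log t\quad\text{for all large }t.$$

Since the cutoff is arbitrary, the activity $\bar\Phi(m)$ returns arbitrarily close to one half infinitely often, although its time average is zero.

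## 5 CONCLUSION

At fixed dimension, lowering a constant learning rate can postpone dormancy under drift but cannot prevent it. The phase boundary of the large-dimension equations describes a temporary regime. After it, an isolated unit follows the same law on both sides of that boundary.

These results are asymptotic, and we report no simulations. We have not tracked how the constants depend on $d$. At $d$ in the hundreds, we expect the regime to lie far beyond practical horizons, so there is no conflict with the finite-horizon measurements of Anonymous (2027). The proofs use Gaussian tails, batch size one and fixed output weights. The crossover time and the exact exponent for $K\ge2$ remain open.

## A PROOFS

Appendix A.1 passes from steps to firings, and Appendix A.2 treats the layer. Appendices A.3 and A.4 give the estimates for one unit, and Appendix A.5 iterates them. Appendix A.6 completes the proofs of Theorems 4 and 5.

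### A.1 THE FIRING CLOCK

**Lemma A.1 (teacher mixing).** *There is $j_0$ such that, from any start and for $j\ge j_0$, the law of a teacher after $j$ steps dominates $c$ times the uniform law. Its total variation distance from the uniform law is at most $Ce^{-cj}$.*

*Proof.* After two steps, the inner product with the start is $\cos^2\omega+S\sin^2\omega$, where $S$ is a coordinate of a uniform point of $S^{d-2}$. The two-step law is invariant under rotations fixing the start. Since $d\ge3$, it has a positive continuous density on a punctured cap around the start. The four-step density is therefore bounded below on a cap around the start. Chaining caps gives a lower bound on the whole sphere. The uniform law is invariant, so Doeblin's coupling gives the second claim. □

A subscript $n$ denotes the state after $n$ firings, except in Lemma A.2, where subscripts label units. These states form a Markov chain.

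Let $\pi_n$ be the Gaussian measure of the set of firing inputs. Given the state, the number $G_n$ of steps to the next firing is geometric with parameter $\pi_n$, and the firing input is a Gaussian conditioned on that set. The wait, the firing input and the teacher paths are conditionally independent. Since $\Pr(G_n\pi_n<y)\le y$ and $\mathbb E[G_n\pi_n]=1$, Borel–Cantelli gives
$$n^{-2}\le G_n\pi_n\le n^2\quad\text{for all large }n,\text{ almost surely.}\tag{4}$$

### A.2 THE LAYER

Call a step *silent* if $\tau=0$. In a silent step, a firing unit receives $w'=w-s\xi$ and $\theta'=\theta+s$, where $s=\gamma\sigma\ge0$. If its margin is positive, then
$$m'\ge\frac{\theta+s}{r+s|\xi|}\ge\min(m,1/|\xi|).\tag{5}$$

**Lemma A.2 (polynomial cost of deep dormancy).** *There are $J,C$ such that, for all large $x$ and from every state, with probability at least $x^{-C}$ a state with all margins at least $x$ is reached within $J$ firings.*

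*Proof.* **Making the margins positive.** Put $\beta=\frac12\sin\omega$ and $\epsilon=\beta/(4K+2)$. Choose $R$ with $\beta R\ge4$, $\gamma\beta R\ge4$ and $\gamma(R-2)\ge1$, and put $c_0=1/(2R+4)$. By Lemma A.1, after $j_0$ steps all teachers are within $\epsilon$ of a fixed unit vector $v$ with probability at least $c$.

Suppose $m_k<c_0$. Choose a unit vector $v'$ at angle $\omega$ from $v$ with $|v'-\hat w_k|\ge2\beta$. With probability at least $c$, the next move leaves each teacher within its previous distance from $v$, plus $\epsilon$, of $v'$. We repeat this at most $2K$ times, with $v'$ replacing $v$, so these distances stay at most $\beta/2$.

The unit vector $\hat n$ along $\hat w_k-v'$ satisfies $\hat n\cdot\hat w_k=-\hat n\cdot v'\ge\beta$. With probability at least $c$, the input lies within distance one of $R\hat n$. The step is then silent, unit $k$ fires, and
$$s\ge2r_k+\gamma\theta_k^-,\qquad s(R-2)\le r_k'\le s(R+2).$$
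Hence $m_k'\ge-1$. If already $m_k\ge-1$, then $\theta_k'\ge s/2$ and $m_k'\ge c_0$. By (5), margins that are at least $c_0$ remain so. Two such steps per unit therefore bring all margins to at least $c_0$.

**Removing one unit.** Suppose now that $1/(2x)\le m_1\le\dots\le m_K$ and $m_1<x$. We exhibit a silent firing with $|\xi|\le2x$, of probability at least $x^{-C}$, that takes one margin from at most $2x$ to above $2x$. Units with margin above $2x$ do not fire on it, and by (5) all margins stay at least $1/(2x)$. At most $K$ such firings then prove the lemma.

Put $\Lambda=1+2/\gamma$ and $D=2\gamma K\Lambda$. Let $l$ be the first index with $m_{l+1}^2>m_l^2+\Lambda$, or $l=K$ if there is none. Let $k$ be the last index $k\le l$ with $r_k\ge D\sum_{j<k}r_j$. Such an index exists because $k=1$ qualifies. By maximality,
$$\sum_{j\le l}r_j\le2(1+D)^Kr_k.$$
Only units $j\le l$ fire on the ball $\mathcal B=\{|\xi|^2\le m_k^2+\Lambda\}$. Thus $\sigma$ is $Cr_k$-Lipschitz on $\mathcal B$, with $\sigma(0)=0$. Also $|\xi|^2\le m_1^2+K\Lambda\le4x^2$ there.

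Consider $F(u)=\gamma u\,\sigma(u\hat w_k)/r_k$. It satisfies
$$F(m_k)\le\frac{\gamma}{r_k}\sum_{j<k}r_j(m_k^2-m_j^2)\le\frac12,\qquad F(u)\ge\frac\gamma2(u^2-m_k^2)\quad(u\ge m_k).$$
So $F(u_0)=1$ for some $u_0>m_k$ with $u_0^2\le m_k^2+2/\gamma$. Since $F$ is $Cx$-Lipschitz on this range, $u_0-m_k\ge c/x$.

Every input within $x^{-4}$ of $u_0\hat w_k$ therefore lies in $\mathcal B$ and fires unit $k$. The map $\xi\mapsto w_k-\gamma\sigma(\xi)\xi$ vanishes at $u_0\hat w_k$ and is $Cxr_k$-Lipschitz on $\mathcal B$. If such an input is silent, then $r_k'\le Cx^{-3}r_k$ and $\theta_k'\ge r_k/(2x)$. Hence $m_k'\ge cx^2>2x$.

The firing probability is at most $Ke^{-m_1^2/2}$, so the firing input has density at least $c$ on this small ball. It falls there with probability at least $cx^{-4d}$. Independently, the wait exceeds $j_0$ with probability at least $cx^{-dj_0}$, because inputs shorter than $1/(2x)$ fire no unit. Given such a wait, Lemma A.1 gives $B_i\cdot\hat w_k\le-1/2$ for all $i$ with probability at least $c$. The firing is then silent. □

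*Proof of Theorem 2.* Apply Lemma A.2 to $\lceil x^{C+1}\rceil$ consecutive blocks of $J$ firings. All blocks fail with probability at most $e^{-x}$. Almost surely, for every large integer $x$, there is therefore an $n\le J\lceil x^{C+1}\rceil$ with $\pi_n\le Ke^{-x^2/2}$. These indices tend to infinity with $x$, so (4) gives $G_n>e^{x^2/4}$. Taking $x=\lceil2\sqrt{\log t}\rceil$ gives $N(t)\le n$, a polylogarithmic bound.

Each awake step fires with conditional probability at least $\bar\Phi(m_\star)$, so (1) gives $A(t)=O(N(t)+1)$. Finally, a stationary law would make $\mathbb EA(t)/t$ a positive constant for some $m_\star$, contradicting bounded convergence. □

### A.3 ONE FIRING OF ONE UNIT

*Proof of Lemma 3.* The function $f(k)=\mathbb E|1-\gamma\mathcal E|^{-k}$ is continuous and convex on $[0,1)$, with $f(0)=1$ and $f(1^-)=\infty$. So $\kappa$ exists and is unique, with $f<2^L$ before it and $f>2^L$ after it.

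The range $|y-1/\gamma|\le1$ contributes $\gamma^{-k}e^{-1/\gamma}\big(2/(1-k)+O(1)\big)$ to $f(k)$. The rest tends to one as $\gamma\to0$, uniformly in $k$. Hence $1-\kappa=O(e^{-1/\gamma}/\gamma)$, so $\gamma^{-\kappa}\sim\gamma^{-1}$, and the asymptotic formula follows. □

From now on $K=1$ and $\gamma\le1$, and a prime denotes the state after the next firing. Write the firing input as $\xi=u\hat w+\zeta$. Here $u$ is a standard Gaussian conditioned on $u>m$, and $\zeta$ is an independent standard Gaussian on $\hat w^\perp$. With $Y=u(u-m)$, (2) reads
$$\frac{w'}r=g\,\hat w+\gamma\Big(\frac\tau r-(u-m)\Big)\zeta,\qquad g=1-\gamma Y+\frac{\gamma u\tau}r.\tag{6}$$

We use three elementary facts.

- For $m\ge0$, every moment of $(1+m)(u-m)$ is bounded uniformly in $m$.
- For $m\ge1$, the density of $Y$ is $\varphi(u)/\big((2u-m)\bar\Phi(m)\big)$, where $\varphi$ is the Gaussian density. By Mills' inequalities it is at most $2e^{-y/2}$, and it tends to $e^{-y}$ uniformly on bounded intervals as $m\to\infty$.
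- The teachers at the firing are independent of $(u,\zeta)$. Their law is within $C\bar\Phi(m)$ of the product uniform law in total variation, by Lemma A.1 and $\Pr(G=j)\le\bar\Phi(m)$.

For $\theta>0$ put
$$p=\frac1m,\qquad q=\frac{m^2}\theta=\frac{\theta}{r^2},\qquad h=\min(1,p+\sqrt q).$$
Since $p^2q=1/\theta$, we have $h\ge\theta^{-1/4}$ when $\theta\ge1$. The *size* of any state is $z=\max\big(|\theta|,r,(m^+)^2\big)$.

**Lemma A.3 (collapse in one firing).** *Let $m>0$, $r\ge6L$, and $Z=(1+u)r/\big((1+m)r'\big)$. Then, for all $y>0$,*
$$\Pr(Z>y)\le C/y,\qquad m'\le(1+m)Z,\qquad\theta'/r'^2\le(1+m)Z^2/r.$$

*Proof.* The last two bounds follow from $\theta'\le\theta+\sigma=ru$.

Since $w'$ lies on the line $w+\mathbb R\xi$, we have $r/r'\le|\xi|/|\zeta|\le1+u/|\zeta|$. For $m\le1$ this bounds $\mathbb EZ$, because $\mathbb E|\zeta|^{-1}<\infty$ when $d\ge3$. For $m>1$ it bounds $\mathbb E[Z;|\zeta|\ge m]$.

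It remains to treat $m>1$ and $|\zeta|<m$. Fix $\zeta$ and the teachers. Then $|\partial_u(u\tau)|\le3Lu$, while $\partial_uY\ge u$. So $g$, as a function of $Y$, has slope at most $-\gamma/2$. Also $Z\le(1+Y)/|g|$. The set of $Y\in[j,j+1)$ on which $Z>y$ therefore has length at most $4(j+2)/(\gamma y)$. Multiply by $2e^{-j/2}$ and sum over $j$. □

**Lemma A.4 (three moves).**

*(a) Kick. If $m$ is large and $q\ge1$, then with probability at least $c$, $r'\ge\gamma m^2/2$ and $|\theta'|\le Cm^2$.*

*(b) Lift. Fix $\bar m,m_1>0$. If $|m|\le\bar m$ and $r$ is large, then with probability at least $c$, $\theta'\ge r$ and $c\le m'<m_1$.*

*(c) Cascade. Fix $k\in(\kappa,1)$. If $m$ is large and $y\ge2$, the margin reaches at least $ym$ within $C\log y$ firings with probability at least $cy^{-k}$.*

*Proof.* (a) Use the event $Y\le1$, $|\zeta|\le1$, $B_1\cdot\hat w\ge3/4$. On it, $u/2\le\tau\le Cm$ and $r'\ge rg\ge\gamma u\tau$. Moreover $\theta\le m^2$ and $\sigma\le r/m\le1$.

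(b) Use inputs within distance one of $R\hat w$, for a large constant $R$. For large $r$, the quantity $s=\gamma(\sigma-\tau)$ is at least $2(\bar m+1)r$. Then $\theta'\in[s/2,3s/2]$ and $r'\in[s(R-2),s(R+2)]$.

(c) For small $\iota>0$ put
$$\nu(dv)=(1-\iota)2^{-L}e^{-v}\,dv\ \text{ on }[0,1/\iota],\qquad\ell(v)=-\log(|1-\gamma v|+\iota).$$
Since $f(k)>2^L$, monotone convergence lets us fix $\iota$ with $\int e^{k\ell}d\nu>1$.

Consider the event that $|\zeta|\le\sqrt m$ and $B_i\cdot\hat w\le-1/\sqrt m$ for all $i$. It forces silence, it is independent of $Y$, and its probability tends to $2^{-L}$. For large $m$, the law of $Y$ restricted to this event therefore dominates $\nu$. On the event, (6) gives $\log m'\ge\log m+\ell(Y)$ whenever $Y\le1/\iota$.

Since $\nu$ has mass below one, there is $k'\in(0,k)$ for which $e^{k'\ell}\nu$ is a probability law. By convexity, $\ell$ has positive mean under this law. With probability at least $c$, the corresponding random walk stays nonnegative and passes $\log y$ within $C\log y$ steps. Its overshoot is bounded, because $\ell$ is bounded. Undoing the tilt at the passage time gives these paths $\nu$-weight at least $cy^{-k'}$. Along them the margin never falls below its initial value, so the domination applies at every firing. □

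The first two moves give the following statement.

**(S)** *From a state with $\theta>0$ and large size $z_0$, with probability at least $c$, a state with $\theta\ge cz_0$ and $z\le C\theta$ is reached within two firings.*

Indeed, if $z_0=\theta$ there is nothing to do. If $z_0=r$, use a lift. If $z_0=m^2$, use a kick and then a lift.

### A.4 CONTRACTION TOWARD THE BALANCED MARGIN

Call a state *regular* if $\theta$ exceeds a sufficiently large constant and $m\le\theta^{3/4}$. Then $r\ge\theta^{1/4}$, so Lemma A.3 applies. For a small constant $p_0$, put $\bar p=\min(p,p_0)$ and $\bar q=\min(q,1)$. When $\theta\le0$, set $\bar p=p_0$ and $\bar q=0$.

**Lemma A.5 (drift inequalities).** *Fix $a\in(0,\kappa/2)$ and put $X=\log^+(z'/z)$. For a suitable $p_0$, every regular state satisfies*
$$\mathbb E\bar p'^{\,b}\le(1-c)\bar p^{\,b}+C\bar q^{\,b}+C\theta^{-b}\qquad(b\in\{a,1\}),\tag{7}$$
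$$\mathbb E\bar q'^{\,a}\le(1-c)\bar q^{\,a}+C\theta^{-a/3},\tag{8}$$
$$\mathbb EX+\mathbb EX^2\le Ch,\qquad\Pr(X>y)\le Che^{-y/2}\quad(y\ge1).\tag{9}$$

*Proof of (7).* The case $q\ge1$ is trivial, so assume $m<\sqrt\theta$.

Suppose $p<p_0$. By the fourth moment of $|\xi|$, we have $|\xi|\le\theta^{3/4}$ except with probability $C/\theta$. On that event $\theta'\ge\theta(1-L\theta^{-1/4})$. In all cases,
$$r'\le r\big(|1-\gamma Y|+(u-m)|\zeta|\big)+L|\xi|^2.$$
Subadditivity of $x\mapsto x^b$ gives
$$\mathbb E\bar p'^{\,b}\le(1-L\theta^{-1/4})^{-b}\Big[p^b\big(\mathbb E|1-\gamma Y|^b+Cp^b\big)+Cq^b\Big]+C/\theta .$$
As $m\to\infty$,
$$\mathbb E|1-\gamma Y|^b\to\mathbb E|1-\gamma\mathcal E|^b<(1-2\gamma+2\gamma^2)^{b/2}\le1.$$
This proves (7) for small $p_0$ and large $\theta$.

Suppose $p\ge p_0$, and let $u_0>m$ solve $\gamma u_0(u_0-m)=1$. Both $m$ and $u_0$ are bounded, and $r$ is large. Inputs in a small ball of fixed radius around $u_0\hat w$ put $(w',\theta')/r$ close to $(0,m+1/u_0)$. Thus $\bar p'\le p_0/2$ with probability at least $c$, which suffices.

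*Proof of (8).* If $q>1$, a kick gives $\bar q'\le C/m^2\le1/2$ with probability at least $c$, which suffices.

Assume $q\le1$. By Lemma A.3,
$$\bar q'\le Z^2m(1+m)/\theta=q(1+p)Z^2,$$
and the variables $Z^{2a}$ are uniformly integrable over regular states, since $2a<1$.

Take any sequence of such states with $m^3/\theta=m^2/r\to\infty$. Then $(Y,(B_i\cdot\xi/u)_i)$ converges in law to $(\mathcal E,(\rho_i)_i)$. These limits are independent, and each $\rho_i$ is a coordinate of a uniform unit vector, so it is symmetric and has no atom at zero. On silent firings, whose probability tends to $2^{-L}$, (6) shows that $Z$ converges in law to $|1-\gamma\mathcal E|^{-1}$. On the other firings $g\to\infty$ in probability, so $Z\to0$. Consequently
$$\mathbb EZ^{2a}\to2^{-L}f(2a)<1.$$
There is therefore a constant $D$ such that $\mathbb E\bar q'^{\,a}\le(1-c)q^a$ whenever $m^3>D\theta$. If $m^3\le D\theta$, then $m(1+m)/\theta\le C\theta^{-1/3}$, and (8) follows again.

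*Proof of (9).* Both $r$ and $\theta$ change by at most $\Delta=\gamma(\sigma+\tau)(1+|\xi|)$, and
$$\mathbb E\Delta\le C(r+1+m^2)\le Chz.$$
Also $(1+m)/\sqrt z\le2h$. By Lemma A.3,
$$z'/z\le\max(1+\Delta/z,\;4h^2Z^2).$$
For the first term, use Markov's inequality and $\log(1+x)+\log^2(1+x)\le Cx$. For the second, use $\Pr(4h^2Z^2>e^y)\le Che^{-y/2}$ and integrate over $y>0$. □

Set $W=\bar p^{\,a}+C_1\bar q^{\,a}$ with $C_1$ large. On regular states, (7) and (8) give
$$\mathbb EW'\le(1-c)W+C\theta^{-a/3},\qquad ch\le W\le C.\tag{10}$$

### A.5 GROWTH ON THE FIRING CLOCK

Fix $0<\varepsilon\le\kappa/100$ and put $a=\kappa/2-3\varepsilon$. For large $\Theta$ define
$$\bar n=\lceil\Theta^{\kappa/6+2\varepsilon}\rceil,\qquad H=\inf\{n:\theta_n\ge2\Theta^{1+\varepsilon}\},$$
$$T=\inf\{n:\theta_n<\Theta\text{ or }m_n>\theta_n^{3/4}\}.$$

**Lemma A.6 (one epoch).** *Suppose $\theta_0\ge2\Theta$ and $z_0\le\Theta^{1+10\varepsilon}$. With probability at least $1-C/\log\Theta$, both of the following hold.*

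*(a) $H\le\bar n$ and $H<T$. Up to time $H$, we have $z_n\le\Theta^{1+11\varepsilon}$, and the downward moves of $\theta$ total at most $\Theta^{39/40}$.*

*(b) If $T>\bar n$, then $\max_{n\le\bar n}m_n\ge\Theta^{1/2}$, and $z_n\le\Theta^{1+11\varepsilon}$ for all $n\le\Theta^{a/3}$.*

*Proof.* Iterating (10) gives, from any initial state,
$$\mathbb E[W_n;\,n<T]\le C(1-c)^n+C\Theta^{-a/3}.\tag{11}$$
Write $X_n=\log^+(z_{n+1}/z_n)$.

**The threshold rises.** By (11) and Markov's inequality, after $C\log\Theta$ firings, with probability at least $1/2$, either $T$ has occurred or $m\ge c\Theta^{1/3}$. Choose $k\in(\kappa,1)$ with $k(1/6+\varepsilon)\le\kappa/6+\varepsilon$. From such a margin, a cascade reaches $m\ge\Theta^{1/2+\varepsilon}$ with probability at least $c\Theta^{-\kappa/6-\varepsilon}$. Then (S) gives $\theta\ge c\Theta^{1+2\varepsilon}\ge2\Theta^{1+\varepsilon}$ with probability at least $c$.

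An attempt takes at most $C\log\Theta$ firings and can start from any state. Repeating attempts, we find that outside an event of probability at most $\exp(-c\Theta^\varepsilon/\log\Theta)$,
$$T>\bar n\quad\Longrightarrow\quad H\le\bar n\ \text{ and }\ \max_{n\le\bar n}m_n\ge\Theta^{1/2}.\tag{12}$$

**The size does not overshoot.** By (9)–(11), the probability that $X_n>8\varepsilon\log\Theta$ for some $n<T\wedge\bar n$ is at most
$$C\Theta^{-4\varepsilon}(1+\bar n\Theta^{-a/3})\le C\Theta^{-\varepsilon}.$$

Call an index $n<T\wedge H$ *high* if $z_n\ge\Theta^{1+2\varepsilon}$. At a high index, (S) gives $n<H\le n+2$ with conditional probability at least $c$. At most two indices satisfy these inequalities, so the expected number of high indices is at most $2/c$. By (9), the sum of $X_n$ over high indices has bounded mean. It is therefore at most $\varepsilon\log\Theta$, except with probability $C/\log\Theta$.

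Let $S=T\wedge H\wedge\bar n$ and exclude these two exceptional events. The size is at most $\Theta^{1+10\varepsilon}$ at time zero, and just after every index $n<S$ that is not high. The high indices multiply it by at most $\Theta^\varepsilon$. Hence $z_n\le\Theta^{1+11\varepsilon}\le\Theta^{3/2}$ for all $n\le S$.

**The threshold does not fall.** A firing lowers $\theta$ by at most $L|\xi|$. This has conditional mean at most $C\Theta^{3/4}$ when $n<T$ and $z_n\le\Theta^{3/2}$. Since $\bar n\le\Theta^{1/5}$, the decreases at such indices $n<\bar n$ total at most $\Theta^{39/40}$, except with probability $C\Theta^{-1/40}$.

It follows that $\theta_S\ge\Theta$ and $m_S\le\Theta^{3/4}$, so $S<T$. If $H>\bar n$, this would give $T>\bar n$, contradicting (12). This proves (a).

**Growth takes time.** By (9)–(11), the sum of $X_n$ over $n<T\wedge\Theta^{a/3}$ has bounded mean. It is at most $\varepsilon\log\Theta$, except with probability $C/\log\Theta$. Together with (12), this proves (b). □

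**Proposition A.7.** *Let $M_n=\max_{i\le n}m_i$. Almost surely, the state is regular for all large $n$, the downward moves of $\log\theta_n$ from then on have finite sum, and*
$$\theta_n=n^{6/\kappa+o(1)},\qquad z_n=n^{6/\kappa+o(1)},\qquad M_n=n^{3/\kappa+o(1)}.$$

*Proof.* Fix a large $x$. By Lemma A.2 and (S), a state with $\theta\ge cx^2$ and $z\le C\theta$ is reached within $J+2$ firings with probability bounded below uniformly in the start. It is therefore reached at an almost surely finite stopping time $H_0$.

Put $\Theta_0=\theta_{H_0}/2$ and $\Theta_{j+1}=\Theta_j^{1+\varepsilon}$. Apply Lemma A.6 successively, with epoch $j$ running from $H_j$ to $H_{j+1}$. Since $1+11\varepsilon\le(1+\varepsilon)(1+10\varepsilon)$, conclusion (a) supplies the hypothesis for the next epoch. By the strong Markov property and a union bound, (a) and (b) hold in every epoch except with probability
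$$\sum_jC/\log\Theta_j\le C/\log x.$$
Assume they do. All states from $H_j$ on are then regular with $\theta\ge\Theta_j$, so $T=\infty$ in every epoch. The downward moves of $\log\theta$ sum to at most $\sum_j\Theta_j^{-1/40}<\infty$.

For large $j$ and $H_j\le n\le H_{j+1}$, conclusion (a) gives
$$\Theta_j\le\theta_n\le z_n\le\Theta_j^{1+11\varepsilon},\qquad n\le H_0+\sum_{i\le j}\bar n_i\le H_0+2\bar n_j .$$
Let $i$ be the last index with $\Theta_i^{1+11\varepsilon}<\Theta_j$. Then $\log\Theta_i=(1-O(\varepsilon))\log\Theta_j$, and (b) in epoch $i$ forces $n\ge\Theta_i^{a/3}$. Thus
$$\log n=\big(\kappa/6+O(\varepsilon)\big)\log\Theta_j .$$

Also $M_n^2\le\Theta_j^{1+11\varepsilon}$ for large $j$. In the other direction, (b) gives $M_n\ge\Theta_l^{1/2}$ for the last $l$ with $H_0+2\bar n_l\le n$, and this $l$ satisfies $\log n=(\kappa/6+O(\varepsilon))\log\Theta_l$. Let $x\to\infty$, and then let $\varepsilon\to0$ along a sequence. □

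### A.6 RETURN TO THE ORIGINAL CLOCK

*Proof of Theorem 4.* The $n$th firing occurs at step $t_n=\sum_{i<n}G_i$, and $\pi_i=\bar\Phi(m_i)$. By (4) and Proposition A.7,
$$\log t_n=\big(\tfrac12+o(1)\big)M_{n-1}^2+O(\log n)=n^{6/\kappa+o(1)}.$$
Since $t_{N(t)}\le t<t_{N(t)+1}$, the laws for $N(t)$ and $\theta(t)$ follow.

All margins up to step $t$ are at most $M_{N(t)}=(\log t)^{1/2+o(1)}$. By (4), the number of these steps spent at margin below $\sqrt{\log t}$ is at most
$$O(1)+\frac{(N(t)+1)^3}{\bar\Phi(\sqrt{\log t})}=t^{1/2+o(1)}.$$
Discard them, together with the first $\sqrt t$ steps. On the remaining steps $\theta=(\log t)^{1+o(1)}$, so both $m$ and $r=\theta/m$ are $(\log t)^{1/2+o(1)}$. □

*Proof of Theorem 5.* **Upper bound.** At an awake step with large $\theta$, we have $r>\theta/m_\star$. With probability at least $c$, the input satisfies $\hat w\cdot\xi\ge m_\star+1$ and $|\xi|\le m_\star+2$. The threshold then increases by at least $\gamma\big(r-L(m_\star+2)\big)\ge c\theta$. By (1), this happens at least $cA(t)-O(1)$ times by step $t$. The downward moves of $\log\theta$ are summable, so $A(t)\le C\log\theta(t)+O(1)$. Theorem 4 gives the upper bound.

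**Lower bound.** Let $A_n=\#\{i<n:m_i<m_\star\}$, so that $A_{N(t)}\le A(t)$. Write $U_n\lesssim V_n$ if almost surely $U_n\le CV_n+O(1)$ with a deterministic $C$. Sums and counts below run over the regular indices $i<n$, which omit only finitely many indices. Recall that $\theta_i\to\infty$.

Fix a small $p_1\le p_0$. Call a state *quiet* if $p<p_1$ and $q<p^2$. We bound the contribution to $\sum h_i$ from the three other kinds of state.

First, if $p\ge p_1$, a lift gives $m'<m_\star$ with probability at least $c$. By (1), $\#\{p_i\ge p_1\}\lesssim A_n$.

Second, if $q>1$, a kick leads with probability at least $c$ to a state to which a lift applies. Using (1) twice gives $\#\{q_i>1\}\lesssim A_n$.

Third, suppose $p<p_1$ and $p^2\le q\le1$. The event
$$|1-\gamma Y|\le\sqrt q/3,\qquad|\zeta|\le1/6,\qquad B_j\cdot\hat w\le-1/2\ \text{ for all }j$$
has probability at least $c\sqrt q\ge ch/2$. On it the firing is silent, and (6) gives $r'\le\frac23\sqrt q\,r$. Since $\theta'\ge\theta$, we get $q'\ge9/4$. By (1), the sum of $h_i$ over these states is $\lesssim\#\{q_i>1\}$.

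Together, the three cases give
$$\sum_{i\text{ not quiet}}h_i\lesssim A_n.\tag{13}$$

At quiet states, $h\le2\bar p$ and $\bar q\le p_1\bar p$. At all states, $\bar q\le h$. Also $\sum1/\theta_i<\infty$ by Proposition A.7. Summing (7) with $b=1$ and applying (1) therefore gives
$$\sum\bar p_i\le(1+o(1))\Big[(1-c+Cp_1)\sum\bar p_i+C\sum_{i\text{ not quiet}}h_i\Big]+O(1).$$
The constants here come from (7) and do not depend on $p_1$, so we may assume $Cp_1\le c/2$. With (13), this gives $\sum\bar p_i\lesssim A_n$, and hence $\sum h_i\lesssim A_n$.

Finally, (9) and (1) give
$$\log z_n\lesssim\sum X_i\lesssim\sum h_i\lesssim A_n.$$
At $n=N(t)$, the left side is $(1+o(1))\log\log t$. □
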